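\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Transductive forward selection:\\ unlabeled data remove the condition number\\ from sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
We study linear regression with $n$ labeled points, $p$ covariates and at most $s$ non-zero coefficients. The design is Gaussian, with an unknown covariance matrix of condition number $\kappa$. The available polynomial-time guarantees for this problem multiply the optimal rate by a power of $\kappa$. Alquier and Hebiri \cite{AH09} proposed to weaken such design requirements by means of unlabeled points. We show that unlabeled points can remove the factor entirely. Let $\kappa$ be fixed, let $s\to\infty$ with $s=p^{o(1)}$, and suppose that $m\gg s^2\log p$ design points are observed. Then a polynomial-time estimator has prediction error at most $\sigma^2\rho/(1-\rho)$ whenever $\rho=(2+o(1))s\log(p)/n<1$, for every covariance matrix and every support. This is the performance of the LASSO on independent covariates, constant included. It gives exact recovery from $(2+o(1))s\log p$ noiseless labels, and the exact minimax constant when $\rho\to0$. The result also allows $\kappa$ to grow, in some regimes faster than any power of $n$. Without unlabeled points we obtain the same formula with $\kappa\rho$ in place of $\rho$. A low-degree lower bound matches this second formula, constant included, as long as $m\ll s^2\log p$.
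\end{abstract}

\tableofcontents

\section{Introduction}

When the covariates far outnumber the observations, a regression method has to select a few of them. A search over all subsets predicts well whatever the correlations between the covariates, but it is too slow to be carried out. The LASSO \cite{Tib96}, the Dantzig Selector \cite{CT07} and forward selection are fast, but their guarantees deteriorate with these correlations. We examine this loss in the model
\begin{equation}\label{model}
y_i=x_i\beta^*+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The rows $x_i\in\mathbb{R}^p$ are independent $\mathcal N(0,\Sigma)$ vectors. The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design. Both $\Sigma$ and $\sigma\ge0$ are unknown, and the support $S$ of $\beta^*$ is an arbitrary set of at most $s$ indices. We write $X$ for the matrix with rows $x_1,\ldots,x_n$, and $X_j$ for its columns. The vectors $Y$ and $\varepsilon$ collect the labels and the noise. A prime denotes transposition, $\|u\|_0$ is the size of the support of $u$, and
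$$
\|u\|_\Sigma^2=u'\Sigma u,\qquad \phi(\rho)=\frac{\rho}{1-\rho}\quad(0\le\rho<1).
$$

The case $\Sigma=I$ is understood with exact constants. In the sparse limit, the worst-case error of the optimally tuned LASSO is $\sigma^2\phi(2s\log(p/s)/n)$ \cite{DMM11}. When this quantity is small, it is the minimax risk \cite{SC16}. Greedy selection also succeeds with about $2s\log p$ observations when the noise is small \cite{FR12}.

Suppose now that the eigenvalues of $\Sigma$ are only known to lie in $[1/\kappa,1]$. Subset search still has a prediction error of order $\sigma^2s\log(p)/n$, while the bound for the LASSO and the Dantzig Selector becomes $\kappa\sigma^2s\log(p)/n$ \cite{BRT09,RWY10}. There is evidence that efficient methods must pay something for correlations, for worst-case fixed designs \cite{ZWJ14} and for Gaussian designs \cite{KKMR24,BDT24}. Better bounds are known in particular situations, for instance when $\Sigma$ is known and has a few outlying eigenvalues \cite{KKMR23}, or when the support is random \cite{CMS25}. To our knowledge, every published polynomial-time guarantee that covers all these matrices and all supports multiplies $s\log p$ by a power of $\kappa$.

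In the transductive setting \cite{Vap98}, we also observe points $x_{n+1},\ldots,x_m$ without their labels. Here they are further independent draws from $\mathcal N(0,\Sigma)$, and $Z$ is the matrix with rows $x_1,\ldots,x_m$. Alquier and Hebiri \cite{AH09} built efficient estimators whose eigenvalue assumption bears on $Z$ instead of $X$, and this approach was developed in \cite{BDGP18}. These bounds still divide by a restricted eigenvalue or a compatibility constant, so they still pay for the correlations present in $\Sigma$. They leave open the question that motivates them: can unlabeled points give an efficient method a guarantee that it cannot have without them?

We answer this question with exact constants when $\kappa>1$ is fixed, $s\to\infty$ and $s=p^{o(1)}$. The following errors are attained in polynomial time, whenever the argument of $\phi$ is less than $1$.
\begin{center}
\begin{tabular}{|l|c|c|}
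\hline
design points & prediction error & labels for exact recovery\\
\hline
$m\ll s^2\log p$ & $\sigma^2\phi\big((2+o(1))\kappa s\log(p)/n\big)$ & $(2+o(1))\kappa s\log p$\\
$m\gg s^2\log p$ & $\sigma^2\phi\big((2+o(1))s\log(p)/n\big)$ & $(2+o(1))s\log p$\\
\hline
\end{tabular}
\end{center}
The second line is the main result. It holds with far fewer than $p$ points, so $Z'Z$ may be singular. In each line, the prediction error is matched by a lower bound for a class of tests that contains the low-degree polynomials.

Our estimator is a forward selection that adds small connected groups of the correlation graph of $Z$. Several of its ingredients have precedents. Graphlet screening \cite{JZZ14} scans the small connected subgraphs of a thresholded Gram matrix. Its analysis concerns sparse Gram matrices and random supports, which split into small components. The graph of large correlations is also used for sparse PCA in \cite{IP26}. Greedy selection of groups, with complexity measured by a code length, is studied in \cite{HZM11} for supports that are assumed to be structured. We make no such assumption on $\Sigma$ or on $S$.

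Section \ref{prelim} explains why connected groups are useful. Section \ref{large} defines the estimator and states the upper bounds, and Section \ref{small} gives the lower bound. The proofs are gathered in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

We first recall how forward selection loses a factor $\kappa$, and then make the two remarks on which our estimator rests.

For $A\subset\{1,\ldots,p\}$, let $P_A$ be the orthogonal projector onto the span of $(X_j)_{j\in A}$. Put
$$
\RSS(A)=\|Y-P_AY\|_2^2,\qquad g(B|A)=\RSS(A)-\RSS(A\cup B).
$$
We call $g(B|A)$ the gain of $B$. If $r=Y-P_AY$, then $g(B|A)=\|P_{A\cup B}\,r\|_2^2$. For an orthogonal design, some variable of $B$ has a gain of at least $g(B|A)/|B|$. In general one can only count on about $g(B|A)/(\kappa|B|)$, see \cite{DK11}. Correlated variables can explain much more together than they do separately, and none of them need stand out among $p$ competitors.

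The first remark is that this only happens inside connected groups. Suppose that $u=\sum_iu^i$, that the $u^i$ have disjoint supports, and that $|\Sigma_{jk}|\le t$ whenever $j$ and $k$ belong to two different supports. If $\|u\|_2^2\le\kappa\|u\|_\Sigma^2$, then
\begin{equation}\label{orth}
\sum_i\|u^i\|_\Sigma^2\le\|u\|_\Sigma^2+t\|u\|_1^2\le\big(1+t\kappa\|u\|_0\big)\|u\|_\Sigma^2 .
\end{equation}

The second remark is that there are few connected groups. If $\Sigma\preceq I$, each row of $\Sigma$ has at most $t^{-2}$ entries larger than $t$ in absolute value. Take $1/t$ polynomial in $s$, with $s=p^{o(1)}$. The graph of these entries then has only $p^{1+o(1)}$ connected sets of any fixed size. Such a set can therefore be tested at the same threshold as a single variable.

These remarks already have the following consequence.

\begin{prop}\label{dictionary}
Let the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. There is a list of at most $p\,s^{3s}\kappa^{2s-2}$ vectors $d_i$, with $\|d_i\|_\Sigma=1$, such that every $u$ with $\|u\|_0\le s$ can be written
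$$
u=\sum_ic_id_i,\qquad \sum_i|c_i|\le\sqrt{2s}\,\|u\|_\Sigma .
$$
It can be computed from $\Sigma$ in time polynomial in $p$ and in its length.
\end{prop}

In particular, $u$ has correlation at least $(2s)^{-1/2}$ with some $d_i$. Theorem 3.2 of \cite{KKMR23} gives a list of length $2^{O(s^2)}\kappa^{2s+1}p$ with correlation $3^{-s-1}$, and leaves its efficient construction open. Our list is still exponentially long in $s$. The next section shows that groups of about $4\kappa$ variables are enough, even when the support has much larger components.

We measure the error for the three objectives distinguished in \cite{AH09}, and for prediction at a new point:
\begin{itemize}
\item {\bf denoising:} $\frac1n\|X(\hat\beta-\beta^*)\|_2^2$;
\item {\bf transduction:} $\frac1m\|Z(\hat\beta-\beta^*)\|_2^2$;
\item {\bf estimation:} $\|\hat\beta-\beta^*\|_2^2$;
\item {\bf prediction:} $\|\hat\beta-\beta^*\|_\Sigma^2$.
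\end{itemize}

\section{The case of a large unlabeled dataset}\label{large}

\subsection{Definition of the estimator}

The estimator depends on a group size $L\ge1$ and on two thresholds $\tau,\lambda>0$. The connected components of a set of vertices are always those of the subgraph that it induces.

\begin{dfn}
Let $G$ be a graph on $\{1,\ldots,p\}$ and let $A\subset\{1,\ldots,p\}$. A non-empty set $J$, disjoint from $A$ and of size at most $L$, is \emph{admissible} for $(G,A)$ if it is connected, or if each of its connected components has a neighbor in $A$.
\end{dfn}

\begin{dfn}[Transductive forward selection]
Let $\hat G$ be the graph that joins $j\ne k$ when $|(Z'Z)_{jk}|/m>\tau$. Start from $A_0=\emptyset$. Given $A_t$, let $J_{t+1}$ maximize $g(J|A_t)$ among the sets $J$ admissible for $(\hat G,A_t)$. If
$$
g(J_{t+1}|A_t)>\frac{\lambda^2}{n}\,\RSS(A_t),
$$
put $A_{t+1}=A_t\cup J_{t+1}$ and continue. Otherwise, or if no set is admissible, stop and return the least-squares estimator $\hat\beta$ on the variables of $A_t$.
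\end{dfn}

The unlabeled points are used only to build $\hat G$. When $L=1$, the admissible sets are the singletons outside $A$, and we recover ordinary forward selection. The procedure does not use $\sigma$.

\subsection{Theoretical results}

Our assumption involves two numbers $\kappa,\Lambda\ge1$. Put $M=400\,s\kappa\log(2\kappa)$.

\begin{description}
\item[Assumption $H(\kappa,\Lambda)$:] we have $\sum_k\Sigma_{jk}^2\le\Lambda$ for every $j$, and
$$
\kappa^{-1}\|u\|_2^2\le\|u\|_\Sigma^2\le\|u\|_2^2\qquad\text{whenever }\|u\|_0\le M .
$$
\end{description}

Every matrix with eigenvalues in $[1/\kappa,1]$ satisfies $H(\kappa,1)$. The assumption also allows singular matrices, and $\Lambda$ will only appear in a logarithm. The price of the correlations for groups of size $L$ is
$$
K=\begin{cases}1&\text{if }L\ge\min(s,4\kappa),\\ \min(\kappa,4\kappa/L)&\text{otherwise.}\end{cases}
$$

\begin{thm}\label{main}
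There is an absolute constant $C_0$ with the following property. Assume $H(\kappa,\Lambda)$. Let $0<\eta\le1$, let $1\le L\le5\kappa$ be an integer, and suppose that
\begin{equation}\label{range}
s\ge C_0\eta^{-3},\qquad L\log(2\kappa)\log(s\kappa\Lambda)\le\frac{\eta^3\log p}{C_0}.
\end{equation}
Choose
$$
\lambda^2=(2+\eta)\log p,\qquad \tau=\frac{10^{-5}\,\eta}{s\kappa^2\log(2\kappa)},
$$
and, if $L\ge2$, suppose that $m\ge C_0\tau^{-2}\log p$. Suppose finally that
$$
\rho=\frac{2(1+\eta)Ks\log p}{n}<1 .
$$
Then, for every $\beta^*$ with $\|\beta^*\|_0\le s$ and every $\sigma\ge0$, with probability at least $1-9/p$,
$$
\max\left\{\frac{\|X(\hat\beta-\beta^*)\|_2^2}{n},\ \frac{\|Z(\hat\beta-\beta^*)\|_2^2}{m},\ \frac{\|\hat\beta-\beta^*\|_2^2}{\kappa},\ \|\hat\beta-\beta^*\|_\Sigma^2\right\}\le\sigma^2\phi(\rho).
$$
On the same event, the procedure makes at most $70Ks\log(2\kappa)$ steps and examines at most $p^2$ sets at each step.
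\end{thm}

The exponent in the running time does not depend on $s$ or $\kappa$. The theorem has the following consequences.
\begin{itemize}
\item {\bf Fixed condition number.} Let $\kappa$ and $\Lambda$ be fixed. Let $s\to\infty$, $s=p^{o(1)}$ and $m/(s^2\log p)\to\infty$. With $L=\lceil4\kappa\rceil$ and $\eta\to0$ slowly, we get $\rho=(2+o(1))s\log(p)/n$. If $\sigma=0$, then $\hat\beta=\beta^*$ with high probability as soon as $\rho<1$, whatever the sizes of the coefficients.
\item {\bf Large condition number.} We keep $K=1$ as long as \eqref{range} holds with $L=\min(s,\lceil4\kappa\rceil)$. For instance, take $s=\lceil\sqrt{\log p}\rceil$, $\kappa=\exp((\log p)^{1/5})$ and $\Lambda=1$. Then $n=(2+o(1))(\log p)^{3/2}$ labels and $p^{o(1)}$ unlabeled points give exact recovery, although $\kappa$ exceeds every fixed power of $n$.
\item {\bf Intermediate range.} Take $\eta=1$ and the largest $L\le\lceil4\kappa\rceil$ allowed by \eqref{range}, if there is one. Then $n\rho$ is at most a constant times
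$$
s\log p+s\kappa\log(2\kappa)\log(s\kappa\Lambda).
$$
The costs of the dimension and of the correlations are added instead of multiplied.
\item {\bf No unlabeled points.} With $L=1$ we have $K=\kappa$, and no condition on $m$. This gives the first line of the table in the introduction.
\end{itemize}

\begin{rmk}
Let $\Sigma=I$, $s/p\to0$ and $s\log(p)/n\to0$. Su and Cand\`es \cite{SC16} prove that every estimator has, for some $s$-sparse $\beta^*$, a squared error of at least $(2-o(1))\sigma^2s\log(p/s)/n$ with probability tending to one. Unlabeled points carry no information when $\Sigma$ is known, and both $I$ and $I/\kappa$ satisfy $H(\kappa,1)$. So in the first regime above, with $\rho\to0$, our estimator attains the exact minimax constant over this class among all estimators, for prediction and for estimation.
\end{rmk}

\begin{rmk}
The selected model may contain of order $s\kappa\log(2\kappa)$ variables, as in the usual analysis of greedy methods \cite{Zha11}. That analysis charges $\log p$ to each of them. We show that almost all are linked to $S$ through the correlation graph, so that each costs only a multiple of $\log(s\kappa\Lambda)$.
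\end{rmk}

\section{The case of a small unlabeled dataset}\label{small}

\subsection{General remarks}

Subset search does not pay the factor $\kappa$, so a lower bound containing this factor must restrict the computations. We use the following class.

\begin{dfn}
A statistic $f(Z,Y)$ has \emph{order at most $D$} if it is a sum of square-integrable functions, each of which depends on $Y$ and on at most $D$ columns of $Z$.
\end{dfn}

These are the functions of low coordinate degree of \cite{Hop18,Kun24}, with the columns as coordinates. They include all polynomials of degree $D$, as well as the number of sets of $D$ variables that pass any given test. The failure of such statistics is commonly taken as evidence that no polynomial-time test exists. That last inference is a conjecture, and we do not prove it.

\subsection{An example: one hidden direction of small variance}

Let $\kappa\ge1$ and $0<\rho<1$. Consider two distributions of the data.
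\begin{itemize}
\item Under $\PP_0$, we have $\Sigma=I$, $\beta^*=0$ and $\sigma^2=1$.
\item Under $\PP_1$, the set $S$ is uniform among the sets of size $s$, and with $v=\mathbf 1_S/\sqrt s$,
$$
\Sigma=I-(1-\kappa^{-1})vv',\qquad\beta^*=\sqrt{\kappa\rho}\;v,\qquad\sigma^2=1-\rho .
$$
\end{itemize}
Under $\PP_1$, Assumption $H(\kappa,1)$ holds and $\|\beta^*\|_\Sigma^2=\rho=\sigma^2\phi(\rho)$. Covariance matrices of this form were used in \cite{KKMR24,BDT24} as evidence that about $s^2$ observations can be necessary. The next result keeps track of $\kappa$, of the two sample sizes and of the exact constant.

\begin{thm}\label{lower}
Fix $0<\eta<1$. Let $n,s,p\to\infty$ with $s=p^{o(1)}$. Let $\kappa$, $\rho$, $m$ and $D$ satisfy
$$
\rho\le\frac{2(1-\eta)\kappa s\log p}{n},\qquad D=o(s),\qquad(1-\kappa^{-1})^2\,mD=o(s^2\log p).
$$
Then, uniformly over the statistics $f$ of order at most $D$,
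$$
|\EE_1f-\EE_0f|=o\left(\sqrt{\mathrm{Var}_0f}+\sqrt{\mathrm{Var}_1f}\right).
$$
\end{thm}

An estimator that improves on $\sigma^2\phi(\rho)$ would solve this testing problem.

\begin{prop}\label{test}
In the setting of Theorem \ref{lower}, let $n\rho\to\infty$. Suppose that an estimator $\tilde\beta$ satisfies $\|\tilde\beta-\beta^*\|_\Sigma^2\le(1-\eta)\sigma^2\phi(\rho)$ with $\PP_1$-probability tending to one. Then one run of $\tilde\beta$, $o(n)$ more labeled points and a polynomial amount of computation give a test between $\PP_0$ and $\PP_1$ whose two errors tend to zero.
\end{prop}

With these additional points, Theorem \ref{lower} still applies after halving $\eta$. Two cases are of interest.
\begin{itemize}
\item If $m=o(s^2\log p)$, the theorem holds for some $D\to\infty$. If moreover $m=o(s^2)$ and $\log p=o(s)$, it holds for some $D\gg\log p$, which is the range usually required of low-degree bounds. The resulting barrier matches Theorem \ref{main} with $L=1$.
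\item If $\kappa=1$, there is no condition on $m$. The barrier then matches Theorem \ref{main} with $K=1$, including when $\rho$ does not tend to zero.
\end{itemize}
When $n\le2(1-\eta)\kappa s\log p$, the theorem applies to every fixed $\rho<1$. The barrier then exceeds any fixed multiple of $\sigma^2$.

\section{Conclusion}

For very sparse vectors, a moderate number of unlabeled points lets an efficient estimator do as well on any well-conditioned Gaussian design as the LASSO does on independent covariates. Subject to the low-degree conjecture, the number of labels is divided by exactly $\kappa$, and the change takes place when $m$ is of order $s^2\log p$.

The upper bounds are unconditional, but their range is limited. For fixed $\kappa$, Condition \eqref{range} allows $s$ to be only a small power of $p$, and the exact constant uses the Gaussian law of the design. The numerical constants in the tuning were not optimized.

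\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{dictionary}}

\begin{proof}
Join $j\ne k$ when $|\Sigma_{jk}|>1/(s\kappa)$. Since $\sum_k\Sigma_{jk}^2\le1$, the degrees are at most $s^2\kappa^2$. A connected set can be grown one neighbor at a time, so there are at most $p\,(k-1)!\,(s\kappa)^{2k-2}$ connected sets of size $k$, and they can be listed in this way. For each connected set of size at most $s$, include a $\Sigma$-orthonormal basis of the vectors supported on it. The list has at most $p\,s\cdot s!\,(s\kappa)^{2s-2}\le p\,s^{3s}\kappa^{2s-2}$ elements.

Split $u$ along the components of its support, and expand each part in the corresponding basis. This uses at most $s$ vectors. By \eqref{orth}, the squared coefficients sum to at most $2\|u\|_\Sigma^2$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\subsection{A useful lemma}

In this subsection and the next, we work under the hypotheses of Theorem \ref{main}. Put $\delta=\eta/100$ and $a=1+6\delta$. Then
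\begin{equation}\label{constants}
\tau\kappa M\le\frac\delta2,\qquad\frac{(1+\delta)^3}{(1-\delta)^2}\le a .
\end{equation}
Call a set $W$ \emph{regular} if $|W|\le M$ and if every $u$ supported in $W$ satisfies
\begin{equation}\label{iso}
(1-\delta)\sqrt n\,\|u\|_\Sigma\le\|Xu\|_2\le(1+\delta)\sqrt n\,\|u\|_\Sigma .
\end{equation}
We will also use the condition
\begin{equation}\label{graph}
\max_{j,k}\big|(Z'Z)_{jk}/m-\Sigma_{jk}\big|\le\tau/2 .
\end{equation}
When $K=1$, the next lemma says that the best admissible set makes nearly as much progress as the best variable would in an orthogonal design.

\begin{lemma}\label{progress}
Let $S\cup A$ be regular, and assume \eqref{graph} if $L\ge2$. Let $g^*$ be the largest gain of a set admissible for $(\hat G,A)$, or $0$ if there is none. Then every $B\subset S$ satisfies
$$
g(B|A)\le aK|B|\,g^* .
$$
\end{lemma}

\begin{proof}
We may assume that $B$ is disjoint from $A$. Let $r=Y-P_AY$, and write $P_{A\cup B}\,r=Xu$ with $u$ supported in $A\cup B$. Then $g(B|A)=r'Xu=\|Xu\|_2^2$. Put $\omega=(1+\delta)\sqrt{ng^*}$. By \eqref{iso} and \eqref{constants}, it is enough to prove that
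\begin{equation}\label{goal}
r'Xu\le\omega\sqrt{(1+\delta)K|B|}\;\|u\|_\Sigma .
\end{equation}
If $J\subset B$ is admissible and $w$ is supported in $A\cup J$, then
\begin{equation}\label{onegroup}
r'Xw\le\|P_{A\cup J}\,r\|_2\,\|Xw\|_2\le\omega\|w\|_\Sigma\le\omega\|w\|_2 .
\end{equation}
Singletons are admissible, and $r'X_j=0$ for $j\in A$. Hence
$$
r'Xu\le\omega\sum_{j\in B}|u_j|\le\omega\sqrt{\kappa|B|}\,\|u\|_\Sigma .
$$
This proves \eqref{goal} when $K=\kappa$, and in particular when $L=1$. From now on $K<\kappa$ and $L\ge2$, so that either $L\ge s$ or $K\ge4\kappa/L$.

Consider the components of $B$ in $\hat G$. Let $B_0$ be the union of those that have more than $L$ vertices or have a neighbor in $A$. Call the others $B_1,\ldots,B_q$. Each of these is admissible. Let $u^0$ be the restriction of $u$ to $A\cup B_0$, and let $u^i$ be its restriction to $B_i$. We claim that
\begin{equation}\label{root}
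r'Xu^0\le\omega\sqrt{K|B_0|}\;\|u^0\|_\Sigma .
\end{equation}
If $B_0$ is empty, the left side is zero. If $1\le|B_0|\le L$, every component of $B_0$ has a neighbor in $A$. Then $B_0$ is admissible, and \eqref{root} follows from \eqref{onegroup}.

Let $|B_0|>L$. Then $L<s$, so $K\ge4\kappa/L$. A component with $b>L$ vertices is visited by a walk with $2b-1$ entries around a spanning tree. Cutting the walk into stretches of at most $L$ entries covers this component by at most $3b/L$ connected admissible sets. Pack the other components of $B_0$, without splitting them, into as few sets of size at most $L$ as possible. These sets are admissible, and at most one has size $L/2$ or less. In total, $B_0$ is covered by $l$ admissible subsets, where
$$
l\le3|B_0|/L+1\le4|B_0|/L .
$$
Write the restriction of $u$ to $B_0$ as $w^1+\cdots+w^l$, with disjoint supports, each contained in one of these subsets. By \eqref{onegroup},
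$$
r'Xu^0=\sum_{i=1}^lr'Xw^i\le\omega\sqrt l\,\|u^0\|_2\le\omega\sqrt{l\kappa}\,\|u^0\|_\Sigma .
$$
Since $l\kappa\le K|B_0|$, this proves \eqref{root}.

No edge of $\hat G$ joins two of the sets $A\cup B_0,B_1,\ldots,B_q$. By \eqref{graph}, the entries of $\Sigma$ between them are at most $3\tau/2$ in absolute value. So \eqref{orth} and \eqref{constants} give $\sum_{i=0}^q\|u^i\|_\Sigma^2\le(1+\delta)\|u\|_\Sigma^2$. Combining \eqref{onegroup}, \eqref{root} and the Cauchy--Schwarz inequality,
$$
r'Xu\le\omega\sqrt{K|B_0|+q}\;\Big(\sum_{i=0}^q\|u^i\|_\Sigma^2\Big)^{1/2}.
$$
As $K|B_0|+q\le K|B|$, we obtain \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We use two standard facts, valid for all $x\ge0$. The norm of a standard Gaussian vector in $\mathbb R^k$ exceeds $\sqrt k+x$ with probability at most $e^{-x^2/2}$. For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ \cite{DS01}.

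\begin{proof}
Put
$$
N=Ks\log p,\qquad T=\lceil70Ks\log(2\kappa)\rceil,\qquad\tau_0=\frac{\tau}{2\sqrt{Ks}},\qquad\Delta=\frac{\Lambda}{\tau_0^2}.
$$
Since $\rho<1$, we have $N\le n$. Since $T\le72Ks\log(2\kappa)$ and $KL\le5\kappa$, we have $s+TL\le M$.

\medskip\noindent{\it Step 1: counting the possible runs.}
Let $G_0$ be the deterministic graph that joins $j\neq k$ when $|\Sigma_{jk}|>\tau_0$. As $\Sigma_{jj}\ge1/\kappa>\tau_0$, a vertex and its neighbors form a set of size at most $\Delta$.

A \emph{path} is a sequence $(J_1,\ldots,J_t)$, with $0\le t\le T$, in which $J_i$ is admissible for $(G_0,A_{i-1})$, where $A_i=J_1\cup\cdots\cup J_i$. The set $J_i$ is \emph{stray} if none of its vertices belongs to $S\cup A_{i-1}$ or has a $G_0$-neighbor there. A stray set is necessarily connected.

An admissible set that is not stray can be written as a list of $L$ entries, with repetitions allowed, in which each entry is equal or adjacent to an earlier entry or to an element of $S\cup A_{i-1}$. So there are at most $(M\Delta)^L$ choices for it. For a stray set the first entry is free, and there are at most $p(M\Delta)^L$ choices. Since $\sum_{t\le T}2^t\le3^T$, the number of paths with exactly $k$ stray sets is at most
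\begin{equation}\label{count}
p^ke^h,\qquad\text{where }h=LT\log(3M\Delta).
\end{equation}
We have $1/\eta\le s$ and $K\le\kappa$, so $\log(3M\Delta)\le C_1\log(s\kappa\Lambda)$ for an absolute constant $C_1$. Condition \eqref{range} then gives
\begin{equation}\label{entropy}
h+\log p\le\frac{(72C_1+1)\,\eta^3N}{C_0}.
\end{equation}

Let $k_0=\lceil8(h+\log p)/(\eta\log p)\rceil$. Let $\mathcal W$ be the family of the sets $S\cup A_t$, over all paths with at most $k_0$ stray sets. By \eqref{count}, $|\mathcal W|\le2p^{k_0}e^h$, and therefore
$$
\log(p|\mathcal W|)\le11(h+\log p)/\eta .
$$
Each $W\in\mathcal W$ has at most $s+TL\le2h$ elements. By \eqref{entropy}, for $C_0$ large enough,
\begin{equation}\label{width}
\sqrt{2h}+\sqrt{2\log(p|\mathcal W|)}\le\delta\sqrt N .
\end{equation}

\medskip\noindent{\it Step 2: the good event.}
Fix a path and a stray set $J_i$ in it. Put $U=S\cup A_{i-1}$ and $r=Y-P_{A_{i-1}}Y$. Let $F$ be the space of the vectors supported in $U\cup J_i$ that are $\Sigma$-orthogonal to all vectors supported in $U$. It has dimension $|J_i|$. Choose a $\Sigma$-orthonormal basis $(f_l)$ of $F$, and define
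$$
\chi_i^2=\sum_l\frac{(r'Xf_l)^2}{\|r\|_2^2}.
$$
If $r=0$, replace $r/\|r\|_2$ by a fixed unit vector.

The $Xf_l$ are independent standard Gaussian vectors, independent of $\varepsilon$ and $(X_j)_{j\in U}$. These last variables determine $r$ and the statistics attached to the earlier stray sets. Conditionally on them, $\chi_i^2$ is a chi-square variable with $|J_i|\le L$ degrees of freedom. Call it \emph{large} if $\chi_i^2\ge(2+\eta/2)\log p$. Condition \eqref{range} gives $L\le\eta^2\log(p)/192$, so this has conditional probability at most
$$
\exp\Big(-\tfrac12\big(\sqrt{(2+\eta/2)\log p}-\sqrt L\big)^2\Big)\le p^{-1-\eta/8}.
$$

Consider the following events.
\begin{itemize}
\item[(a)] No path has exactly $k_0$ stray sets, all with a large statistic.
\item[(b)] Every $W\in\mathcal W$ is regular, and also satisfies \eqref{iso} with $(Z,m)$ in place of $(X,n)$.
\item[(c)] We have $\big|\|\varepsilon\|_2-\sigma\sqrt n\big|\le\delta\sigma\sqrt n$, and $\|P_W\varepsilon\|_2\le\nu$ for all $W\in\mathcal W$, where $\nu=\delta\sigma\sqrt N$.
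\item[(d)] Either $L=1$, or \eqref{graph} holds.
\end{itemize}
By \eqref{count} and successive conditioning, (a) fails with probability at most $e^hp^{-k_0\eta/8}\le1/p$. By \eqref{width} and the two Gaussian facts, (b) fails with probability at most $4/p$, and (c) with probability at most $3/p$. Since $\Sigma_{jj}\le1$, Bernstein's inequality shows that \eqref{graph} fails with probability at most $2p^2e^{-cm\tau^2}$, where $c>0$ is absolute. So (d) fails with probability at most $1/p$. We now assume that all four events hold.

\medskip\noindent{\it Step 3: the procedure selects few stray sets.}
If $L\ge2$, then (d) gives $\hat G\subset G_0$. If $L=1$, admissibility does not depend on the graph. In both cases, the steps made by the procedure up to time $T$ form a path. We show that it has fewer than $k_0$ stray sets.

Suppose otherwise, and cut the path after its $k_0$-th stray set. All the sets $S\cup A_i$ along this shorter path belong to $\mathcal W$, so they are regular. Let $J_i$ be one of its stray sets. Keep the notation $U$, $r$, $F$ of Step 2, and put $g=g(J_i|A_{i-1})$. Write
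$$
P_{A_i}\,r=X(u+w),
$$
with $u$ supported in $J_i$ and $w$ in $A_{i-1}$. Then $g=r'Xu=\|X(u+w)\|_2^2$. The entries of $\Sigma$ between $J_i$ and $U$ are at most $\tau_0$ in absolute value. So \eqref{orth}, \eqref{constants} and \eqref{iso} give
\begin{equation}\label{normu}
n\|u\|_\Sigma^2\le(1+\delta)\,n\|u+w\|_\Sigma^2\le ag .
\end{equation}

Decompose $u=\bar u+\tilde u$, where $\bar u$ is supported in $U$ and $\tilde u\in F$. We have
$$
\|\bar u\|_\Sigma^2=u'\Sigma\bar u\le\tau_0\|u\|_1\|\bar u\|_1\le\tau_0\kappa M\,\|u\|_\Sigma\|\bar u\|_\Sigma ,
$$
so $\|\bar u\|_\Sigma\le\delta\|u\|_\Sigma/(4\sqrt{Ks})$. Since $J_i$ has the largest gain, Lemma \ref{progress} gives $\|P_U\,r\|_2^2=g(S|A_{i-1})\le aKs\,g$. With \eqref{normu}, it follows that
$$
r'X\bar u\le\sqrt{aKs\,g}\;(1+\delta)\sqrt n\,\|\bar u\|_\Sigma\le\frac{\delta(1+\delta)a}{4}\,g\le\delta g .
$$
On the other hand,
$$
r'X\tilde u\le\|r\|_2\,\chi_i\,\|\tilde u\|_\Sigma\le\|r\|_2\,\chi_i\sqrt{ag/n}.
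$$
These two terms add up to $g$. The step was accepted, so $ng>\lambda^2\|r\|_2^2$, and
$$
\chi_i^2\ge\frac{(1-\delta)^2}{a}\,\frac{ng}{\|r\|_2^2}\ge(1-8\delta)(2+\eta)\log p\ge(2+\eta/2)\log p .
$$
Thus all $k_0$ statistics are large, which contradicts (a). Consequently $S\cup A_t\in\mathcal W$ for every time $t\le T$ reached by the procedure.

\medskip\noindent{\it Step 4: the procedure stops before time $T$.}
This step is a variant of the argument of \cite{Zha11}. Suppose that $T$ steps are made, and let $W=S\cup A_T$. For $A\subset W$ and $B\subset S$, put
$$
Q(A)=\RSS(A)-\RSS(W),\qquad b(B)=n\sum_{j\in B}(\beta_j^*)^2 .
$$
Then $Q(A)$ is the squared norm of $(I-P_A)X\beta^*+(P_W-P_A)\varepsilon$. Since $W$ is regular, the squared norm of the first term lies between $b(S\setminus A)/(2\kappa)$ and $2b(S\setminus A)$. The norm of the second is at most $\nu$. Hence
\begin{equation}\label{Qb}
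Q(A)\le4b(S\setminus A)+2\nu^2,\qquad b(S\setminus A)\le4\kappa\big(Q(A)+\nu^2\big).
\end{equation}
For $x\ge0$, let $\psi(x)=\max\{|B|:B\subset S,\ b(B)\le x\}$. This function is nondecreasing, with values in $[0,s]$.

Consider a time $t$ at which $q=Q(A_t)>16\nu^2$. Choose $S_0\subset S$ with $b(S_0)\le q/32$ and $|S_0|=\psi(q/32)$. Let $B=S\setminus(A_t\cup S_0)$. By \eqref{Qb}, we have $Q(A_t\cup B)\le q/4$ and $b(B\cup S_0)\le8\kappa q$. It follows that
$$
1\le|B|\le\psi(8\kappa q)-\psi(q/32).
$$
At any time $t'\ge t$ with $Q(A_{t'})>q/2$, we have $g(B|A_{t'})\ge q/4$. By Lemma \ref{progress}, the next step then lowers $Q$ by at least $q/(8K|B|)$. So after at most $\lceil4K|B|\rceil\le5K|B|$ steps, either $Q\le q/2$ or time $T$ is reached.

Starting from time $0$, divide the run into consecutive periods of this kind, for as long as $Q>16\nu^2$. Their initial values satisfy $q_{i+1}\le q_i/2$. A given number therefore belongs to at most $\log_2(512\kappa)$ of the intervals $(q_i/32,\,8\kappa q_i]$. The total length of the periods is at most
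$$
5K\sum_i\big(\psi(8\kappa q_i)-\psi(q_i/32)\big)\le5Ks\log_2(512\kappa).
$$

It remains to count the steps made once $Q\le16\nu^2$. If $\sigma=0$, the residual is then zero and no step is made. If $\sigma>0$, then (c) gives $\RSS(W)=\|\varepsilon\|_2^2-\|P_W\varepsilon\|_2^2\ge\sigma^2n/2$. Each step lowers $Q$ by at least $\lambda^2\sigma^2/2\ge\sigma^2\log p$, so there are at most $16\delta^2Ks\le Ks$ of them. Altogether,
$$
T\le5Ks\log_2(512\kappa)+Ks\le46Ks\log_2(2\kappa)<70Ks\log(2\kappa),
$$
which contradicts the definition of $T$.

The procedure thus makes at most $T-1$ steps. At each step, the admissible sets can be generated as lists, as in Step 1, starting from an arbitrary vertex or from $A_t$. By \eqref{range}, there are at most $p(3M\Delta)^L\le p^2$ such lists.

\medskip\noindent{\it Step 5: the error.}
Let $A$ be the final set and let $W=S\cup A$, which belongs to $\mathcal W$. Put $\rho_1=aKs\lambda^2/n$. Then $N/n\le\rho_1$ and $(1+9\delta)\rho_1\le\rho<1$. The stopping rule and Lemma \ref{progress} give
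$$
g(S|A)\le\rho_1\RSS(A)=\rho_1\big(g(S|A)+\RSS(W)\big).
$$
As $\RSS(W)\le\|\varepsilon\|_2^2$, we get $g(S|A)\le\phi(\rho_1)\|\varepsilon\|_2^2$. Now
$$
X(\hat\beta-\beta^*)=P_W\varepsilon-(P_W-P_A)Y,
$$
and the last term has squared norm $g(S|A)$. By (c),
$$
\frac{\|X(\hat\beta-\beta^*)\|_2}{\sqrt n}\le\delta\sigma\sqrt{N/n}+(1+\delta)\sigma\sqrt{\phi(\rho_1)}\le(1+2\delta)\sigma\sqrt{\phi(\rho_1)} .
$$
The vector $\hat\beta-\beta^*$ is supported in $W$. By (b) and Assumption $H(\kappa,\Lambda)$, each of the four quantities in the theorem is at most
$$
\frac{(1+\delta)^2(1+2\delta)^2}{(1-\delta)^2}\,\sigma^2\phi(\rho_1)\le(1+9\delta)\,\sigma^2\phi(\rho_1)\le\sigma^2\phi(\rho).
$$
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

The proof truncates the likelihood ratio before projecting it, as in the conditional low-degree method of \cite{BAH22}.

\begin{proof}
Put $\theta=1-1/\kappa$. Under both distributions, $Y\sim\mathcal N(0,I_n)$. Under $\PP_1$, given $S$ and $Y$, the rows of $Z$ are independent Gaussian vectors with covariances $I-\theta_ivv'$. A labeled row has mean $y_i\sqrt{\rho/\kappa}\,v'$ and $\theta_i=\theta+\rho/\kappa<1$. An unlabeled row is centered and has $\theta_i=\theta$. Since $n\rho\le2\kappa s\log p$,
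\begin{equation}\label{thetas}
\sum_{i=1}^m\theta_i^2\le2m\theta^2+2n\rho^2/\kappa^2\le2m\theta^2+4s\log p .
\end{equation}

For a set $R$ of indices, let $Z_R$ denote the corresponding columns of $Z$, and define
$$
E_R=\big\{|X_j'Y|\le\|Y\|_2\sqrt{(2-\eta)\log p}\ \text{ for all }j\in R\big\}.
$$
Given $S$ and $Y$, for $j\in S$, the variable $X_j'Y/\|Y\|_2$ is Gaussian with variance at most $1$. Its mean lies between $0$ and $\sqrt{(2-2\eta)\log p}\;\|Y\|_2/\sqrt n$. Since $\|Y\|_2/\sqrt n\to1$ in probability and $s=p^{o(1)}$, a union bound gives $\gamma:=\PP_1(E_S^c)\to0$.

For $R\subset S$, let $\ell_R$ be the density of $(Y,Z_R)$ under $\PP_1$ given $S$, with respect to its law under $\PP_0$. It is the same for all $S\supset R$. The columns outside $S$ are independent standard Gaussian vectors, so $\ell_S$ is the likelihood ratio of all the data given $S$.

We first bound the second moment of $\ell_R\mathbf 1_{E_R}$ when $|R|=k$ and $1\le k\le D$. Given $Y$, rotate the labeled rows by an orthogonal matrix whose first row is $Y'/\|Y\|_2$. Let $w_1,\ldots,w_m$ be the components of the resulting rows of $Z_R$ along $\mathbf 1_R/\sqrt k$. The orthogonal components are independent of these and have the same law under both distributions. The $w_i$ are independent, and they are standard Gaussian under $\PP_0$. Under $\PP_1$ they have variances $1-b_i$, where $b_i=\theta_ik/s\le1/2$ for $s$ large, and only $w_1$ has a non-zero mean. So $\ell_R$ is a product of $m$ one-dimensional likelihood ratios.

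The first factor is at most $\sqrt2\,e^{w_1^2/2}$, and it has mean $1$ under $\PP_0$. On $E_R$ we have $w_1^2\le k(2-\eta)\log p$. For $i\ge2$, the second moment of the $i$-th factor is $(1-b_i^2)^{-1/2}\le e^{b_i^2}$. With \eqref{thetas} and the assumptions on $D$, we get, uniformly in $k\le D$,
\begin{align}
\EE_0\big[\ell_R^2\mathbf 1_{E_R}\big]&\le\sqrt2\,p^{k(1-\eta/2)}\exp\Big(\frac{kD(2m\theta^2+4s\log p)}{s^2}\Big)\nonumber\\
&=\sqrt2\,p^{k(1-\eta/2+o(1))}.\label{second}
\end{align}

Let $\ell$ be the average of $\ell_S\mathbf 1_{E_S}$ over $S$. Under $\PP_0$ the columns are independent given $Y$. Hoeffding's decomposition, taken conditionally on $Y$, gives mutually orthogonal projectors $\Pi_R$ on $L^2(\PP_0)$, indexed by the sets of columns. We write $\|\cdot\|$ for the norm of this space. A statistic of order at most $D$ lies in the range of $\Pi=\sum_{|R|\le D}\Pi_R$.

The function $\Pi_R(\ell_S\mathbf 1_{E_S})$ vanishes unless $R\subset S$, an event of probability at most $(s/p)^{|R|}$. When $R\subset S$,
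$$
\|\Pi_R(\ell_S\mathbf 1_{E_S})\|\le\big\|\EE_0[\ell_S\mathbf 1_{E_S}\mid Y,Z_R]\big\|\le\|\ell_R\mathbf 1_{E_R}\| .
$$
Also, $\Pi_\emptyset\ell=\PP_1(E_S\mid Y)$, so $\|\Pi_\emptyset\ell-1\|^2\le\gamma$. By \eqref{second},
\begin{align*}
\|\Pi\ell-1\|^2&\le\gamma+\sqrt2\sum_{k=1}^Dp^k\Big(\frac sp\Big)^{2k}p^{k(1-\eta/2+o(1))}\\
&=\gamma+\sqrt2\sum_{k=1}^D\big(s^2p^{-\eta/2+o(1)}\big)^k\longrightarrow0 .
\end{align*}

Now let $f$ have order at most $D$. We may assume that $\EE_0f=0$ and $\mathrm{Var}_1f<\infty$. Then $\EE_1[f\mathbf 1_{E_S}]=\EE_0[f\ell]=\EE_0[f(\Pi\ell-1)]$, and
$$
(1-\gamma)\,\EE_1f=\EE_1[f\mathbf 1_{E_S}]+\EE_1\big[(f-\EE_1f)\mathbf 1_{E_S^c}\big].
$$
By the Cauchy--Schwarz inequality,
$$
(1-\gamma)\,|\EE_1f|\le\|\Pi\ell-1\|\sqrt{\mathrm{Var}_0f}+\sqrt\gamma\,\sqrt{\mathrm{Var}_1f},
$$
and the theorem follows.
\end{proof}

\subsection{Proof of Proposition \ref{test}}

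\begin{proof}
Under $\PP_1$, on the event in the statement, $\|\tilde\beta-\beta^*\|_\Sigma^2\le(1-\eta)\|\beta^*\|_\Sigma^2$. Hence $\tilde\beta\ne0$ and
$$
2\tilde\beta'\Sigma\beta^*\ge\|\tilde\beta\|_\Sigma^2+\eta\rho\ge2\sqrt{\eta\rho}\,\|\tilde\beta\|_\Sigma .
$$
For a new labeled point $(x,y)$, the correlation between $x\tilde\beta$ and $y$ is therefore at least $\sqrt{\eta\rho}$. Under $\PP_0$, these two variables are independent.

Take $n'=\lceil\sqrt{n/\rho}\,\rceil$ new labeled points. Then $n'=o(n)$ and $n'\rho\to\infty$. Decide in favor of $\PP_1$ if $\tilde\beta\ne0$ and the empirical correlation on these points exceeds $\sqrt{\eta\rho}/2$. For Gaussian pairs, the empirical correlation differs from the true one by $O(1/\sqrt{n'})$ in probability, uniformly in their law. Both errors of the test therefore tend to zero.
\end{proof}

\end{document}
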